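# A complexity dichotomy for multi-dimensional linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-dimensional linear discriminant analysis maximizes the size of the projected between-class scatter matrix relative to that of the projected within-class scatter matrix. Efficient global methods are known when both sizes are measured by the trace, or both by the determinant. We determine the complexity of the problem for every pair of regular spectral means, a class that includes all power means of the eigenvalues. If both matrices are measured by the same Halász–Székely mean, the problem is solvable in polynomial time. This gives a continuum of tractable formulations joining the trace ratio to the determinant ratio. For every other pair the problem is NP-hard, and it has no fully polynomial approximation scheme unless P = NP.

*Keywords:* Linear discriminant analysis; Isotonic spectral functions; Generalized eigenvectors; Halász–Székely means; NP-hardness

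## 1. Introduction

### 1.1. Fisher's ratio and its three extensions

Fisher [4] proposed to separate classes of data by projecting them onto the direction $v$ that maximizes $v^TBv/v^TWv$, where $B$ and $W$ are the $d\times d$ between-class and within-class scatter matrices. We assume that both are positive definite. When the data are projected onto $p>1$ dimensions, the two variances become matrices, and one must decide how to compare them. The usual choices, with $V\in\mathbb R^{d\times p}$ and $V^TV=I$, are

$$\textbf{(FLDA)}\quad \max_V\ \frac{\operatorname{Tr}(V^TBV)}{\operatorname{Tr}(V^TWV)},\qquad\qquad \textbf{(LDA-D)}\quad \max_V\ \frac{\det(V^TBV)}{\det(V^TWV)},$$

$$\textbf{(LDA-T)}\quad \max_V\ \operatorname{Tr}\big((V^TWV)^{-1}V^TBV\big).$$

The span of $p$ leading generalized eigenvectors of $(B,W)$ solves both (LDA-D) and (LDA-T) [6]. Problem (FLDA) generally has a different solution, which is found by a fixed point method [13,15]. Beck and Sharon [2] asked how the solutions of the three models are related. They proved that the generalized eigenvector solution maximizes every isotonic spectral function of $(V^TWV)^{-1}V^TBV$, and they bounded the convergence rate of the fixed point method.

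### 1.2. A general formulation

Problems (FLDA) and (LDA-D) are instances of

$$\textbf{(LDA-R)}\qquad \max\left\{\frac{\mathcal F(V^TBV)}{\mathcal G(V^TWV)}:\ V\in\mathbb R^{d\times p},\ V^TV=I\right\},$$

where $\mathcal F$ and $\mathcal G$ are means of the eigenvalues. The first uses the arithmetic mean and the second the geometric mean. We ask which other choices can be solved efficiently.

The obvious candidates are the power means $\mathcal M_r(X)=(\frac1p\operatorname{Tr}X^r)^{1/r}$, with $\mathcal M_0(X)=(\det X)^{1/p}$. For $r\ge1$ these are the normalized Schatten norms. The answer, however, involves a different family. For $0<c<1$ and $X\succ0$ of order $p$, let

$$\mathcal H_c(X)=c(1-c)^{\frac{1-c}{c}}\ \min_{s>0}\left(\frac{\det(X+sI)}{s^{(1-c)p}}\right)^{\frac1{cp}},\tag{1.1}$$

and let $\mathcal H_0=\mathcal M_1$ and $\mathcal H_1=\mathcal M_0$, which are the limiting cases. These means were found by Halász and Székely [8] in a law of large numbers for elementary symmetric polynomials, and were studied systematically by Bochi, Iommi and Ponce [3]. We write **(LDA-H)** for (LDA-R) with $\mathcal F=\mathcal G=\mathcal H_c$.

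### 1.3. Contributions

- **Contribution 1.** In Section 3 we solve (LDA-H) for $0<c<1$. A subspace is globally optimal if and only if it is a leading generalized eigenspace of $(B+sI,W+tI)$, where $s$ and $t$ are determined by the subspace through two scalar equations. A solution of relative accuracy $\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$, with no assumption on eigenvalue gaps.

- **Contribution 2.** In Section 4 we prove that (LDA-R) is NP-hard for every pair of regular spectral means (Definition 2.1) that is not of the form $(\mathcal H_c,\mathcal H_c)$. This holds already for inverse polynomial accuracy and bounded condition numbers. In particular, among all ratios of power means only (FLDA) and (LDA-D) are tractable, unless P = NP.

Adding a multiple of the identity to a scatter matrix is a standard regularization [5], and other parametric discriminant criteria appear in [10,16]. To our knowledge, (LDA-H) has not been considered before.

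On the hardness side, Lai, Lim and Ye [11] proved that general quadratic optimization over subspaces is NP-hard. Their result does not apply to a prescribed function of two projected matrices. The closest result we know is Shu's proof that the unbalanced Procrustes problem is NP-hard [14]. That problem amounts to maximizing one particular difference, $\operatorname{Tr}\big((V^TBV)^{1/2}\big)-\operatorname{Tr}(V^TWV)$. Like [14], we reduce from MAX-CUT by using a penalty whose optimizers encode sign vectors, but the construction is different.

### 1.4. Preliminaries on eigenvalues

We write $\mathbb S^p_{++}$ for the positive definite matrices of order $p$, and $\mathbb S_{d,p}=\{V\in\mathbb R^{d\times p}:V^TV=I\}$. The vector $\lambda(A)$ lists the eigenvalues of a symmetric matrix $A$ in nonincreasing order. We denote the positive part of $A$ by $A_+$, its condition number by $\kappa(A)$, and its trace divided by its order by $\operatorname{tr}A$.

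For $U\in\mathbb S_{m,k}$, the matrix $U^TAU$ is a *compression* of $A$. The interlacing theorem [9] states that

$$\lambda_{i+m-k}(A)\le\lambda_i(U^TAU)\le\lambda_i(A),\qquad i=1,\dots,k.\tag{1.2}$$

Let $A\in\mathbb S^d_{++}$, $U\in\mathbb S_{d,p}$ and $\Pi=UU^T$. The *defect* of $\Pi$ is $\Delta(\Pi)=\sum_{i\le p}\lambda_i(A)-\operatorname{Tr}(A\Pi)$. With $\lambda=\lambda_p(A)$, it can be written as

$$\Delta(\Pi)=\operatorname{Tr}\big((A-\lambda I)_+(I-\Pi)\big)+\operatorname{Tr}\big((\lambda I-A)_+\Pi\big).\tag{1.3}$$

Hence the defect vanishes exactly when the range of $U$ is spanned by $p$ leading eigenvectors. Applying (1.2) term by term gives

$$\frac{\Delta(\Pi)}{\lambda_1(A)}\le\sum_{i\le p}\log\lambda_i(A)-\log\det(U^TAU)\le\frac{\Delta(\Pi)}{\lambda_d(A)}.\tag{1.4}$$

In complexity statements the means are fixed, and the input consists of $p$ and rational matrices $B,W$. The objective depends only on the range of $V$, so a solution is returned as a rational basis of that subspace. It is *$\varepsilon$-optimal* if its value is at least $1-\varepsilon$ times the maximum. An irrational parameter $c$ is accessed through its binary digits.

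## 2. Regular spectral means

**Definition 2.1.** A positive function $\mathcal F$ on $\bigcup_p\mathbb S^p_{++}$ is a **spectral mean** if

1. it is isotonic spectral, meaning that $\lambda(X)\le\lambda(Z)$ implies $\mathcal F(X)\le\mathcal F(Z)$;
2. $\mathcal F(I)=1$ and $\mathcal F(aX)=a\mathcal F(X)$ for all $a>0$;
3. $\mathcal F(I_m\otimes X)=\mathcal F(X)$ for all $m$.

It is **regular** if every $X\in\mathbb S^p_{++}$ has an *influence function*. By this we mean a real analytic $\phi_X:(0,\infty)\to\mathbb R$ with $\phi_X'>0$ such that, for all $m$ and all $Z\in\mathbb S_{++}^{mp}$ with spectrum in a compact interval $\mathcal I\subset(0,\infty)$,

$$\log\frac{\mathcal F(Z)}{\mathcal F(X)}=\operatorname{tr}\phi_X(Z)-\operatorname{tr}\phi_X(X)+O\!\left(\frac{\|\lambda(Z)-\lambda(I_m\otimes X)\|_1^2}{(mp)^2}\right).\tag{2.1}$$

The implied constant may depend on $\mathcal F$, $X$ and $\mathcal I$ only.

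Condition (2.1) is a first-order Taylor expansion with respect to the distribution of the eigenvalues.

**Example 2.2.** Every power mean is regular, with $\phi_X(x)=x^r/(r\operatorname{tr}X^r)$ for $r\ne0$ and $\phi_X(x)=\log x$ for $r=0$. By the chain rule, convex combinations and weighted geometric means of regular means are also regular.

**Example 2.3.** Let $0<c<1$. For $X\in\mathbb S_{++}^p$ put $q=(1-c)p$ and

$$h(X,s)=\log\det(X+sI)-q\log s.$$

The derivative of $h$ with respect to $\log s$ is $s\operatorname{Tr}(X+sI)^{-1}-q$, which increases strictly from $-q$ to $p-q$. Thus $h(X,\cdot)$ has a unique minimizer $\rho=\rho(X)$, and

$$\rho\operatorname{Tr}(X+\rho I)^{-1}=q,\qquad \tfrac{1-c}{c}\lambda_p(X)\le\rho\le\tfrac{1-c}{c}\lambda_1(X).\tag{2.2}$$

The function $\rho$ is isotonic and homogeneous of degree one.

By (1.1), $\mathcal H_c$ is a spectral mean. To see that it is regular, take $\phi_X(x)=c^{-1}\log(x+\rho(X))$. The remainder in (2.1) is then

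$$\frac{h(Z,\rho(Z))-h(Z,\rho(X))}{cmp}.$$

As a function of $\log s$, the quantity $h(Z,s)/(mp)$ is strongly convex between $\rho(X)$ and $\rho(Z)$, with a modulus depending only on $c$, $X$ and $\mathcal I$. Its derivative at $\rho(X)$ is $\operatorname{tr}g(Z)-\operatorname{tr}g(X)$ for the Lipschitz function $g(x)=\rho(X)/(x+\rho(X))$. The remainder is bounded by a constant times the square of this derivative, which proves (2.1).

For $\mathcal H_c$, the function $1/\phi_X'$ is affine with slope $c$. This property characterizes the family.

**Lemma 2.4.** *Let $\mathcal F,\mathcal G$ be regular spectral means with influence functions $\phi_X,\gamma_Y$. Suppose that*

$$\frac{\phi_X''(x)}{\phi_X'(x)^2}=\frac{\gamma_Y''(y)}{\gamma_Y'(y)^2}\tag{2.3}$$

*for all $X,Y\succ0$, all $0<x<\lambda_{\min}(X)$ and all $y>\lambda_{\max}(Y)$. Then $\mathcal F=\mathcal G=\mathcal H_c$ for some $c\in[0,1]$.*

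**Proof.** The two sides of (2.3) depend on separate variables, so both equal a constant $-c$. Thus $(1/\phi_X')'=c$ on an interval. By analyticity, $1/\phi_X'(x)=cx+b_X$ for all $x>0$, and positivity gives $c\ge0$ and $b_X\ge0$.

Let $X=\operatorname{diag}(x_1,\dots,x_p)$. By (2.1) with $m=1$, the function $\log\mathcal F(X)$ is differentiable in $(x_1,\dots,x_p)$, with partial derivatives $1/(p(cx_i+b_X))$. Euler's identity for homogeneous functions gives

$$\frac1p\sum_{i=1}^p\frac{x_i}{cx_i+b_X}=1.$$

This forces $c\le1$ and determines $b_X$. It equals $\operatorname{tr}X$ if $c=0$, it equals $c\rho(X)$ if $0<c<1$, and it equals $0$ if $c=1$. In each case $\log\mathcal F$ and $\log\mathcal H_c$ have the same gradient on the positive orthant. They agree at $I$, so they coincide. The same argument, with the same $c$, applies to $\mathcal G$. □

## 3. Solution of (LDA-H)

Throughout this section $0<c<1$ and $q=(1-c)p$. Define

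$$L(V,s,t)=h(V^TBV,s)-h(V^TWV,t).$$

By (1.1), problem (LDA-H) is equivalent to maximizing

$$f(V)=cp\log\frac{\mathcal H_c(V^TBV)}{\mathcal H_c(V^TWV)}=\max_{t>0}\min_{s>0}L(V,s,t)\tag{3.1}$$

over $\mathbb S_{d,p}$. Denote the maximal value by $f_{\rm opt}$. By (2.2), the optimal $s$ and $t$ in (3.1) lie in

$$S=[s_-,s_+]=\tfrac{1-c}c[\lambda_d(B),\lambda_1(B)],\qquad T=[t_-,t_+]=\tfrac{1-c}c[\lambda_d(W),\lambda_1(W)].$$

We will also use the bounds $|\partial_sL|\le p/s$ and $|\partial_tL|\le p/t$.

Let $\mu_1(s,t)\ge\dots\ge\mu_d(s,t)$ be the generalized eigenvalues of $(B+sI,W+tI)$. They are the eigenvalues of

$$A(s,t)=(W+tI)^{-1/2}(B+sI)(W+tI)^{-1/2}.$$

If $U$ is an orthonormal basis of the range of $(W+tI)^{1/2}V$, then $L(V,s,t)=\log\det(U^TA(s,t)U)-q\log(s/t)$. Hence, by (1.4),

$$\Lambda(s,t):=\max_{V\in\mathbb S_{d,p}}L(V,s,t)=\sum_{i=1}^p\log\mu_i(s,t)-q\log\frac st .$$

The set $\Omega(s,t)$ of maximizers consists of all $V$ whose range is spanned by $p$ leading generalized eigenvectors. Finally, put

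$$\psi(t)=\min_{s>0}\Lambda(s,t).$$

This minimum is attained in $S$, because every $L(V,\cdot,t)$ decreases to the left of $S$ and increases to its right.

### 3.1. A minimax identity

We first exchange the maximum over $V$ with the minimum over $s$. The proof is constructive. Moving within a nearly multiple eigenspace to satisfy one scalar equation is an idea familiar from the hard case of the trust region subproblem [12].

**Lemma 3.1.** *For every $t>0$ we have $\max_V\min_sL(V,s,t)=\psi(t)$. Consequently,*

$$f_{\rm opt}=\max_{t>0}\psi(t)=\max_{t\in T}\psi(t).$$

**Proof.** The inequality "$\le$" is immediate. For the converse, fix $\zeta>0$ and write $\rho_V=\rho(V^TBV)\in S$. Bisection, started at the endpoints of $S$, produces $s_0\le s_1\le s_0+\zeta$ and $V_j\in\Omega(s_j,t)$ with

$$\rho_{V_0}\ge s_0,\qquad\rho_{V_1}\le s_1.$$

Let $\Pi_j$ be the orthogonal projector onto the range of $(W+tI)^{1/2}V_j$, and measure defects with respect to $A=A(s_0,t)$. Then $\Delta(\Pi_0)=0$. Since $A\preceq A(s_1,t)\preceq A+(\zeta/t)I$, we also have $\Delta(\Pi_1)\le p\zeta/t$.

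We now join the two subspaces by a path of small defect. A singular value decomposition gives orthonormal bases $\{u_i\}$ and $\{v_i\}$ of the ranges of $\Pi_0$ and $\Pi_1$ with $u_i^Tv_j=0$ for $i\ne j$ and $u_i^Tv_i\ge0$. For $\theta\in[0,1]$, let $\Pi_\theta$ project onto the span of the mutually orthogonal vectors $(1-\theta)u_i+\theta v_i$.

After normalization, each of these vectors has the form $w=au_i+bv_i$ with $a^2+b^2\le1$. The Cauchy–Schwarz inequality gives $ww^T\preceq u_iu_i^T+v_iv_i^T$. When $u_i\neq v_i$, the same inequality holds after rotating all three vectors by a right angle in their common plane. These planes are mutually orthogonal, and $\Pi_\theta$ is constant on the orthogonal complement of their sum. Therefore

$$\Pi_\theta\preceq\Pi_0+\Pi_1,\qquad I-\Pi_\theta\preceq(I-\Pi_0)+(I-\Pi_1).$$

By (1.3), $\Delta(\Pi_\theta)\le\Delta(\Pi_0)+\Delta(\Pi_1)\le p\zeta/t$.

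Let $V_\theta\in\mathbb S_{d,p}$ span the range of $(W+tI)^{-1/2}\Pi_\theta$. The continuous function $\theta\mapsto\rho_{V_\theta}$ takes a value in $[s_0,s_1]$. A second bisection thus finds $V=V_\theta$ with $|\rho_V-s_0|\le2\zeta$. Using (1.4) and $\lambda_d(A)\ge s_-/(\lambda_1(W)+t)$, we obtain

$$\min_sL(V,s,t)\ge L(V,s_0,t)-\frac{2p\zeta}{s_-}\ge\psi(t)-\frac{p\zeta}{s_-}\left(3+\frac{\lambda_1(W)}t\right).\tag{3.2}$$

Letting $\zeta\to0$ proves the identity. The formula for $f_{\rm opt}$ follows from (3.1). □

### 3.2. A monotonicity inequality

It remains to maximize $\psi$. The next lemma is the main step. Through every point of the $(s,t)$-quadrant it provides a line on which every stationary point of $\Lambda$ is a global maximum.

**Lemma 3.2.** *Fix $s,t>0$, and let $\mu=\mu_p(s,t)$ and $\delta=s/\mu-t$. For $\tau>\max\{0,-\delta\}$ define*

$$\ell(\tau)=\Lambda\big(\mu(\tau+\delta),\tau\big).$$

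*Then $\ell$ is smooth, and $\tau(\tau+\delta)\ell'(\tau)$ is nonincreasing and at most $q\delta$.*

**Proof.** Put $C=B/\mu+\delta I-W$, and let $\nu_1(\tau)\ge\dots\ge\nu_d(\tau)$ be the generalized eigenvalues of $(C,W+\tau I)$. Then

$$\mu_i\big(\mu(\tau+\delta),\tau\big)=\mu\,(1+\nu_i(\tau)).$$

By Sylvester's law of inertia, the signs of the $\nu_i$ do not depend on $\tau$. In particular $\nu_p\equiv0$, since $\nu_p(t)=0$. If $r$ is the number of positive $\nu_i$, then

$$\ell(\tau)=(p-q)\log\mu+\Gamma(\tau)-q\log\Big(1+\frac\delta\tau\Big),\qquad\Gamma(\tau)=\sum_{i\le r}\log(1+\nu_i(\tau)).$$

The function $\Gamma$ is analytic, because the positive eigenvalues are separated from the others. Since $\tau(\tau+\delta)\ell'=\tau(\tau+\delta)\Gamma'+q\delta$, it suffices to prove

$$\Gamma'\le0,\qquad\Gamma''\le-\Big(\frac1\tau+\frac1{\tau+\delta}\Big)\Gamma'.\tag{3.3}$$

Fix $\tau$, and choose a square matrix $U$ with $U^T(W+\tau I)U=I$ and $U^TCU=\operatorname{diag}(\nu_i)$. Set

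$$P=U^TU,\qquad m_i=1+\nu_i>0,\qquad M=\operatorname{diag}(m_i),\qquad w_i=1-1/m_i.$$

We have $I=U^TWU+\tau P$ and $M=U^TBU/\mu+(\tau+\delta)P$. Thus $I\succeq\tau P$ and $M\succeq(\tau+\delta)P$, which give

$$P^2\preceq\frac P\tau,\qquad PM^{-1}P\preceq\frac P{\tau+\delta}.\tag{3.4}$$

At $\tau+\xi$ the matrix pair is congruent to $(\operatorname{diag}(\nu_i),I+\xi P)$. If $\nu_1,\dots,\nu_r$ are distinct, second-order perturbation theory gives, for $i\le r$,

$$\nu_i'=-\nu_iP_{ii},\qquad\nu_i''=2\nu_iP_{ii}^2+2\nu_i^2\sum_{j\ne i}\frac{P_{ij}^2}{\nu_i-\nu_j}.$$

Substitute these into the derivatives of $\Gamma$, and combine the terms $(i,j)$ and $(j,i)$ with $i,j\le r$ by means of the identity

$$\frac{\nu_i^2/m_i-\nu_j^2/m_j}{\nu_i-\nu_j}=1-\frac1{m_im_j}.$$

The result is

$$\Gamma'=-\sum_{i\le r}w_iP_{ii},\qquad
\Gamma''=\sum_{i,j\le r}\Big(1-\frac1{m_im_j}\Big)P_{ij}^2+2\sum_{i\le r<j}\frac{w_i\nu_i}{\nu_i-\nu_j}P_{ij}^2 .$$

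Both formulas extend to repeated positive eigenvalues, since $\Gamma$ is jointly analytic in $\xi$ and the positive diagonal entries. The first shows that $\Gamma'\le0$.

To bound $\Gamma''$, use in its first sum the identity

$$1-\frac1{m_im_j}=\frac12w_i\Big(1+\frac1{m_j}\Big)+\frac12w_j\Big(1+\frac1{m_i}\Big).$$

In its second sum $\nu_j\le0<\nu_i$, so $2\nu_i/(\nu_i-\nu_j)\le2\le1+1/m_j$. Therefore

$$\Gamma''\le\sum_{i\le r}w_i\sum_{j=1}^d\Big(1+\frac1{m_j}\Big)P_{ij}^2=\sum_{i\le r}w_i\,(P^2+PM^{-1}P)_{ii}.$$

Together with (3.4), this proves (3.3). □

### 3.3. A global optimality condition

**Theorem 3.3.** *Let $V\in\mathbb S_{d,p}$, $s=\rho(V^TBV)$ and $t=\rho(V^TWV)$. Then $V$ is a global maximizer of (LDA-H) if and only if its range is spanned by $p$ leading generalized eigenvectors of $(B+sI,W+tI)$.*

**Proof.** Suppose that $V$ is optimal, and let $\bar s$ minimize $\Lambda(\cdot,t)$. By Lemma 3.1,

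$$f_{\rm opt}=L(V,s,t)\le L(V,\bar s,t)\le\Lambda(\bar s,t)=\psi(t)\le f_{\rm opt}.$$

Equality holds throughout. Since $s$ is the unique minimizer of $L(V,\cdot,t)$, we get $\bar s=s$ and $V\in\Omega(s,t)$.

Conversely, suppose that $V\in\Omega(s,t)$, and take $\mu,\delta,\ell$ from Lemma 3.2. Then $V^TBV+sI\succeq\mu(V^TWV+tI)$. Taking traces of the inverses and using (2.2) gives $q/s\le q/(\mu t)$. Thus $\delta\ge0$, and $\ell$ is defined for all $\tau>0$.

We have $\ell(\tau)\ge L(V,\mu(\tau+\delta),\tau)$, with equality at $\tau=t$. Both $\partial_sL$ and $\partial_tL$ vanish at $(V,s,t)$, so $\ell'(t)=0$. By Lemma 3.2, $t$ maximizes $\ell$. Hence $\psi(\tau)\le\ell(\tau)\le\ell(t)=f(V)$ for all $\tau>0$, and Lemma 3.1 shows that $V$ is optimal. □

**Remark 3.4.** Theorem 3.3 links the solutions of the three classical models. As $c\to1$, both $s$ and $t$ tend to zero, and the condition becomes the one that solves (LDA-D) and (LDA-T). As $c\to0$, both tend to infinity and $s/t$ tends to the trace ratio of $V$. To first order, the eigenvalue problem is then that of $B-(s/t)W$, which gives the fixed point condition for (FLDA) in [2, Section 3.1].

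**Example 3.5.** An eigenvalue gap cannot be assumed at the solution. Let $c=1/2$, $p=2$, $B=\operatorname{diag}(4,2,6)$ and $W=\operatorname{diag}(1,6,12)$. For $V=(e_1,(e_2\pm e_3)/\sqrt2)$ we find $s=4$ and $t=3$. The generalized eigenvalues of $(B+4I,W+3I)$ are $2,\frac23,\frac23$. Both choices of $V$ are therefore optimal, and $\mu_2=\mu_3$.

### 3.4. A polynomial-time method

The function $\psi$ is Lipschitz on $T$, with $|\psi'(t)|\le p/t$ almost everywhere. The next lemma bounds its slope away from zero at points that are far from optimal in value.

**Lemma 3.6.** *Let $t^*\in T$ maximize $\psi$, and put $K=2\kappa(W)^2/(1-c)$. At every $t\in T$ where $\psi$ is differentiable,*

$$f_{\rm opt}-\psi(t)\le K\psi'(t)(t^*-t).\tag{3.5}$$

**Proof.** If $\psi(t)=f_{\rm opt}$, then $\psi'(t)=0$ and there is nothing to prove. Otherwise, let $s$ minimize $\Lambda(\cdot,t)$, and take $\delta,\ell$ from Lemma 3.2. Since $\psi\le\ell$ with equality at $t$, we have $\ell'(t)=\psi'(t)$.

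Suppose first that $t^*>t$ or $\delta>-t^*/2$. Then $t^*$ lies in the domain of $\ell$, and Lemma 3.2 gives

$$0<f_{\rm opt}-\psi(t)\le\ell(t^*)-\ell(t)\le\psi'(t)\int_t^{t^*}\frac{t(t+\delta)}{\tau(\tau+\delta)}\,d\tau .$$

The integrand is positive. It is at most $1$ if $t^*>t$, and at most $2(t/t^*)^2$ otherwise. This proves (3.5).

In the remaining case, $t^*<t$ and $\delta\le-t^*/2$. Lemma 3.2 gives

$$\psi'(t)\le \frac{q\delta}{t(t+\delta)}\le-\frac{qt^*}{2t^2}.$$

The Lipschitz bound gives $f_{\rm opt}-\psi(t)\le p(t-t^*)/t^*$. Since $p/q=1/(1-c)$, these two inequalities imply (3.5). □

> **Trisection method.** Put $\eta=cp\varepsilon/(2K+1)$, start with the interval $T$, and repeat the following steps.
>
> 1. Let $t_1\le t_2$ divide the current interval into thirds.
> 2. For $j=1,2$, use the construction in Lemma 3.1 to find $V_j$ with $v_j:=\min_sL(V_j,s,t_j)\ge\psi(t_j)-\eta$.
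> 3. If the interval has length at most $\eta t_-/p$, return the best subspace found so far. Otherwise discard the left third if $v_1\le v_2$, and the right third if $v_1>v_2$.

**Theorem 3.7.** *For $0<\varepsilon<1$, the trisection method returns an $\varepsilon$-optimal solution of (LDA-H) after*

$$O\!\left(\log^2\frac{\kappa(B)\kappa(W)}{c(1-c)\varepsilon}\right)$$

*generalized eigenvalue decompositions of pairs $(B+sI,W+tI)$. It can be implemented in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** Note that $v_j\le\psi(t_j)$ and $v_j\le f(V_j)$. If $t^*$ is never discarded, the Lipschitz bound gives $v_1\ge f_{\rm opt}-2\eta$ in the last iteration.

Otherwise, consider the iteration that discards $t^*$. We treat the case $t^*<t_1$ and $v_1\le v_2$; the other is symmetric. By (3.5), $\psi$ is nonincreasing on $[t^*,t_+]$. For $t\in[t_1,t_2]$ we have $t-t^*\le2(t_2-t_1)$, so (3.5) gives

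$$-\psi'(t)\ge\frac{f_{\rm opt}-\psi(t_1)}{2K(t_2-t_1)}\quad\text{almost everywhere on }[t_1,t_2].$$

Integrating, we obtain $f_{\rm opt}-\psi(t_1)\le2K(\psi(t_1)-\psi(t_2))\le2K\eta$. In both cases the output satisfies $f(V)\ge f_{\rm opt}-cp\varepsilon$. By (3.1), it is $\varepsilon$-optimal.

There are $O(\log(p\kappa(W)/\eta))$ iterations. By (3.2), step 2 succeeds with

$$\zeta=\frac{\eta s_-}{p\,\big(3+\kappa(W)/(1-c)\big)},$$

and it then uses $O(\log(s_+/\zeta))$ decompositions. This gives the stated count.

The bisection on $\theta$ also takes polynomially many steps. Indeed, the normalized vectors defining $\Pi_\theta$ move at bounded speed and $\rho$ is isotonic and homogeneous. So $\theta\mapsto\rho_{V_\theta}$ has a Lipschitz constant of polynomial bit length.

Finally, the proof of (3.2) only uses that $\Pi_0$ and $\Pi_1$ have small defect. They need not be close to exact eigenspaces. Allowing defects $O(p\zeta/t)$, errors $O(\zeta)$ in the comparisons involving $\rho$, and errors $O(\eta)$ in the values $v_j$ changes only the constants. All relevant magnitudes and Lipschitz constants have polynomial bit length. Hence it suffices to compute the decompositions and scalar functions with polynomially many bits of backward accuracy, which takes polynomial time. □

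**Remark 3.8.** Let $e_k(X)$ be the $k$th elementary symmetric polynomial of the eigenvalues of $X$. By [3, Theorem 3.4 and Lemma 3.5],

$$\mathcal H_{k/p}(X)\le\Big(e_k(X)\big/\tbinom pk\Big)^{1/k}\le(9k)^{1/(2k)}\,\mathcal H_{k/p}(X).$$

Thus $\big(e_k(V^TBV)/e_k(V^TWV)\big)^{1/k}$ can be maximized in polynomial time within a factor $(1-\varepsilon)(9k)^{-1/k}$. The loss $(9k)^{-1/k}$ tends to $1$ as $k$ grows.

## 4. Hardness of the remaining formulations

When (2.3) fails, the second-order terms of the numerator and the denominator do not cancel. We show that the term that remains can encode MAX-CUT, whichever sign it has.

### 4.1. A quadratic problem

Consider a graph on the vertices $1,\dots,n$, and let $\beta$ be the least number of edges left uncut by a bipartition. Computing $\beta$ is NP-hard [7].

Fix $\sigma\in\{1,-1\}$ and put $N=n^6$. Index the coordinates of $\mathbb R^{2n}$ by $\pm1,\dots,\pm n$, and let $D$ be diagonal with $D_{kk}=k$. Define the seminorm

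$$\|Z\|_\sigma^2=\|DZ-\sigma ZD\|_F^2=\sum_{k,l}(k-\sigma l)^2Z_{kl}^2 .$$

Let $A$ be the symmetric matrix with $A_{kl}=A_{\sigma k,\sigma l}=1/|k-\sigma l|$ for every edge $\{k,l\}$, and with zeros elsewhere. Each edge occupies $\omega=3-\sigma$ entries, so $\|A\|_\sigma^2$ is $\omega$ times the number of edges. In particular $\|A\|_F^2\le\|A\|_\sigma^2\le2n^2$.

As $U$ ranges over $\mathbb S_{2n,n}$, the matrix $J=2UU^T-I$ ranges over all symmetric orthogonal matrices of trace zero. Put

$$R(U)=\|NJ-A\|_\sigma^2 .$$

We have $\|J\|_\sigma^2=2\operatorname{Tr}D^2-2\sigma\operatorname{Tr}(JDJD)$. Expanding the square therefore gives

$$R(U)=\text{const}-8N^2Q(U),\qquad Q(U)=\operatorname{Tr}(U^TEU)+\sigma\|U^TDU\|_F^2,\tag{4.1}$$

where $E=\hat A/(2N)-\sigma D^2$ and $\hat A_{kl}=(k-\sigma l)^2A_{kl}$. Note that $\|D\|_2=n$ and $\|E\|_2=O(n^2)$. For $\sigma=1$, objectives of the form $Q$ and their expression through a commutator were studied by Ayral et al. [1].

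**Lemma 4.1.** *For either sign $\sigma$, we have $\min_UR(U)=\omega\beta+O(1/n)$, with an absolute implied constant.*

**Proof.** *Lower bound.* We may assume $R(U)\le\|A\|_\sigma^2$, since otherwise $R(U)>\omega\beta$. Then $\|J\|_\sigma\le\xi:=3n/N$. Hence the squares of the entries $J_{kl}$ with $l\ne\sigma k$ sum to at most $\xi^2$. The rows of $J$ are unit vectors, so each $J_{k,\sigma k}$ lies within $\xi^2$ of a sign $z_k\in\{\pm1\}$.

For an edge $\{k,l\}$, rows $\sigma k$ and $l$ of $J$ are orthogonal. Separating columns $k$ and $\sigma l$ in their inner product gives

$$|z_kJ_{kl}+z_lJ_{\sigma k,\sigma l}|\le3\xi^2 .$$

Suppose that $z_k=z_l$, and put $u=N|k-\sigma l|J_{kl}$ and $u'=N|k-\sigma l|J_{\sigma k,\sigma l}$. Then $|u+u'|\le6nN\xi^2=O(n^{-3})$. The entries of this edge contribute

$$\frac\omega2\big[(u-1)^2+(u'-1)^2\big]\ge\omega(1-u-u')\ge\omega-O(n^{-3})$$

to $R(U)$. There are at least $\beta$ such edges and $\beta\le n^2$, so $R(U)\ge\omega\beta-O(1/n)$.

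*Upper bound.* Let the signs $z_1,\dots,z_n$ describe an optimal bipartition, and put $z_{-k}=-\sigma z_k$. Let $J_0$ have the entries $(J_0)_{k,\sigma k}=z_k$ and zeros elsewhere. This matrix is symmetric and orthogonal, has trace zero, and satisfies $\|J_0\|_\sigma=0$.

Let $A'$ retain the entries of $A$ that belong to cut edges. Then $(J_0A'J_0)_{kl}=z_kz_lA'_{kl}=-A'_{kl}$, so $J_0$ and $A'$ anticommute. Hence $(J_0+\theta A')^2=I+\theta^2A'^2$ for all real $\theta$, and

$$J=(J_0+A'/N)(I+A'^2/N^2)^{-1/2}$$

is symmetric and orthogonal. Its trace is zero, because $J_0+\theta A'$ is never singular and so has constant inertia. Moreover,

$$\|J-J_0-A'/N\|_F=\|(I+A'^2/N^2)^{1/2}-I\|_F\le n^2/N^2 .$$

Since $\|Z\|_\sigma\le2n\|Z\|_F$ and $\|A-A'\|_\sigma^2=\omega\beta$, we get $\|NJ-A\|_\sigma\le\sqrt{\omega\beta}+2n^3/N$. Squaring completes the proof. □

### 4.2. The dichotomy theorem

We will place the quadratic problem next to a large fixed block, so that the expansion (2.1) applies. The following lemma shows that it is always best to keep this block in the subspace.

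**Lemma 4.2.** *Let $B=B_0\oplus B_1$ and $W=W_0\oplus W_1$ be positive definite, with blocks of orders $p-n$ and $2n$. Assume that $\lambda_{\max}(B_1)\le\lambda_{\min}(B_0)$ and $\lambda_{\min}(W_1)\ge\lambda_{\max}(W_0)$. The range of any $V\in\mathbb S_{p+n,p}$ contains an $n$-dimensional subspace of $\{0\}\oplus\mathbb R^{2n}$. If $U\in\mathbb S_{2n,n}$ spans such a subspace, then $I_{p-n}\oplus U$ is at least as good as $V$ in (LDA-R).*

**Proof.** The first assertion follows by counting dimensions. The matrix $U^TB_1U$ is a compression of $V^TBV$, which is a compression of $B$. By (1.2),

$$\lambda_i(V^TBV)\le\lambda_i(B_0)\quad(i\le p-n),\qquad\lambda_{p-n+j}(V^TBV)\le\lambda_j(U^TB_1U)\quad(j\le n).$$

Thus $\lambda(V^TBV)\le\lambda(B_0\oplus U^TB_1U)$. The same argument for $-W$ gives $\lambda(V^TWV)\ge\lambda(W_0\oplus U^TW_1U)$. The claim follows because $\mathcal F$ and $\mathcal G$ are isotonic. □

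We can now prove the main result.

**Theorem 4.3** (dichotomy). *Let $\mathcal F$ and $\mathcal G$ be regular spectral means.*

*(a) If $\mathcal F=\mathcal G=\mathcal H_c$ for some $c\in[0,1]$, an $\varepsilon$-optimal solution of (LDA-R) can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(b) Otherwise, unless P = NP, no algorithm finds an $\varepsilon$-optimal solution in time polynomial in the input length and $1/\varepsilon$. This remains true when $\kappa(B)$ and $\kappa(W)$ are bounded by a constant depending only on $\mathcal F$ and $\mathcal G$.*

**Proof.** (a) For $0<c<1$ this is Theorem 3.7. The case $c=1$ is a generalized eigenvalue problem. The case $c=0$ is solved by bisection for the root of $a\mapsto\sum_{i\le p}\lambda_i(B-aW)$; see [13].

(b) By Lemma 2.4 there are $X,Y\succ0$, $0<x<\lambda_{\min}(X)$ and $y>\lambda_{\max}(Y)$ such that, with $\phi=\phi_X$ and $\gamma=\gamma_Y$,

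$$\chi:=\frac12\left(\frac{\phi''(x)}{\phi'(x)^2}-\frac{\gamma''(y)}{\gamma'(y)^2}\right)\ne0 .$$

We may take $X$ and $Y$ diagonal. These objects are fixed from now on, and implied constants may depend on them.

*The instance.* Given a graph, add isolated vertices until $n$ is sufficiently large and divisible by the orders of $X$ and $Y$. Construct $D$ and $E$ as in Section 4.1, with $\sigma=\operatorname{sign}\chi$, and set

$$\eta=n^{-17},\qquad p=n^{49},\qquad\varepsilon=n^{-96}.$$

Let $B_0=I\otimes X$ and $W_0=I\otimes Y$ both have order $p-n$, and define

$$B_1=xI+\frac{\eta D+\eta^2|\chi|E}{\phi'(x)},\qquad W_1=yI+\frac{\eta D}{\gamma'(y)}.$$

For large $n$, the matrices $B=B_0\oplus B_1$ and $W=W_0\oplus W_1$ satisfy the hypotheses of Lemma 4.2. Their spectra lie in a fixed compact subinterval of $(0,\infty)$.

*Expansion of the objective.* For $U\in\mathbb S_{2n,n}$, let $g(U)$ be $p$ times the logarithm of the objective at $I_{p-n}\oplus U$. The matrix $B_0\oplus U^TB_1U$ shares all but $n$ of its eigenvalues with the matrix $I\otimes X$ of order $p$. The corresponding statement holds for the denominator. Hence (2.1) gives

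$$g(U)=\text{const}+\operatorname{Tr}\phi(U^TB_1U)-\operatorname{Tr}\gamma(U^TW_1U)+O(n^2/p).$$

Here and below, "const" is independent of $U$. Expand $\phi$ at $x$ and $\gamma$ at $y$ to second order. The two terms $\eta\operatorname{Tr}(U^TDU)$ cancel, and the terms of order $\eta^2$ add up to

$$\eta^2\big(|\chi|\operatorname{Tr}(U^TEU)+\chi\|U^TDU\|_F^2\big)=\eta^2|\chi|\,Q(U).$$

The remaining terms are $O(\eta^3n^4)$. Therefore, uniformly in $U$,

$$\frac{g(U)}{\eta^2|\chi|}=\text{const}+Q(U)+O\Big(\eta n^4+\frac{n^2}{p\eta^2}\Big)=\text{const}+Q(U)+O(n^{-13}).\tag{4.2}$$

*Recovering $\beta$.* Let $V$ be $O(\varepsilon)$-optimal, and obtain $U$ from Lemma 4.2. Then $g(U)\ge\max g-O(p\varepsilon)$. Since $p\varepsilon/\eta^2=n^{-13}$, equation (4.2) gives $Q(U)\ge\max Q-O(n^{-13})$. By (4.1), the value $N^2=n^{12}$ and Lemma 4.1,

$$R(U)=\omega\beta+O(1/n).\tag{4.3}$$

Given a rational basis of the range of $V$, the projector $UU^T$ and the number $R(U)$ are computed exactly by rational linear algebra.

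*Rational data.* The matrices $B$ and $W$ depend linearly on a fixed finite list of positive real numbers: the diagonal entries of $X$ and $Y$, together with

$$x,\quad y,\quad 1/\phi'(x),\quad |\chi|/\phi'(x),\quad 1/\gamma'(y).$$

We do not need these numbers to be computable. Fix a small rational interval in $(0,\infty)$ around each of them, and try every way of replacing them by multiples of $\varepsilon$ in these intervals. This produces polynomially many rational instances, all positive definite and with bounded condition numbers.

Run the supposed algorithm on each instance with accuracy $\varepsilon$. From each output, extract $U$ and compute $R(U)$ as above. By Lemma 4.1, every value obtained is at least $\omega\beta-O(1/n)$.

One of the instances is within $O(\varepsilon)$ of $(B,W)$ in spectral norm. By isotonicity and homogeneity, its objective differs from the true one by a factor $1+O(\varepsilon)$, uniformly in $V$. Its output therefore satisfies (4.3). So $\beta$ is the integer nearest to the smallest computed value of $R(U)/\omega$, and it has been found in polynomial time. □

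**Corollary 4.4.** *Fix real numbers $r,r'$. Maximizing $\mathcal M_r(V^TBV)/\mathcal M_{r'}(V^TWV)$ over $\mathbb S_{d,p}$ is NP-hard, in the sense of Theorem 4.3(b), unless $r=r'=0$ or $r=r'=1$. In particular, maximizing the ratio of the Frobenius norms is NP-hard.*

**Proof.** For $\mathcal M_r$, the left side of (2.3) is $(r-1)x^{-r}\operatorname{tr}X^r$. This is independent of $x$ only for $r=0$, where it equals $-1$, and for $r=1$, where it equals $0$. Hence (2.3) fails outside the two stated cases. The proof of Theorem 4.3(b) uses only this failure. □

**Remark 4.5.** Analyticity of the influence functions is used only in Lemma 2.4. The reduction itself needs three continuous derivatives and one violation of (2.3). The theorem does not cover nonsmooth means such as the largest eigenvalue. Part (b) requires $p$ to be part of the input, and it does not exclude approximation within a constant factor.
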